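\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\GapVI}{\operatorname{Gap}_{\rm VI}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Gradient-Free Equilibrium Search in Non-Smooth Monotone Games\\
under Adversarial Noise Nearly Linear in the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
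\maketitle

\begin{abstract}
We study non-smooth stochastic monotone games in which the players observe only corrupted values of their losses. The sampled losses have light-tailed Lipschitz constants, and the game is monotone and can be queried on a neighbourhood of the strategy sets. We give a method, run separately by each player, that finds a pure strategy profile with expected Nash gap at most $\e$. For a fixed number of players and total dimension $d$, it makes $\widetilde O(d/\e^2)$ two-point oracle calls and tolerates adversarial noise $\widetilde\Omega(\max\{\e^2/\sqrt d,\ \e/d\})$. Up to logarithms, neither bound can be improved even for convex minimization. If every value also carries an independent sub-Gaussian error, the number of calls is still $\widetilde O(\e^{-2})$ in fixed dimension. We then show that these guarantees cannot be obtained by solving the variational inequality of the game. Already for two players, its weak gap tolerates noise of order at most $\e^2/\sqrt d$, up to a logarithm of the number of calls, and needs $\Omega(\e^{-4})$ calls under independent errors.
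\end{abstract}

\section{Introduction}

Consider a game with $n$ players. Player $i$ chooses $z_i$ in a compact convex set $\Z_i\subset\R^{d_i}$ and suffers the loss $f_i(z)=\E_\xi f_i(z,\xi)$, where $z=(z_1,\dots,z_n)\in\Z=\prod_i\Z_i$. The losses are Lipschitz and may be non-smooth. We look for a profile with a small \emph{Nash gap}
\begin{equation}\label{eq:gap}
\Gap(z)=\max_{1\le i\le n}\Big[f_i(z)-\min_{u\in\Z_i}f_i(u,z_{-i})\Big].
\end{equation}
The game is assumed to be \emph{monotone} \cite{rosen}: the players' own subgradients form a monotone operator $G$. Convex minimization is the case $n=1$. A convex-concave saddle point problem is the case $n=2$, $f_2=-f_1$, and its duality gap lies between $\Gap$ and $2\Gap$.

When losses come from a simulator or an experiment, only their values are available, and these contain errors that do not average out. A method is then judged by two criteria: how many oracle calls it makes, and how large an adversarial error $\Delta$ it can bear. Dvinskikh, Tominin, Tominin and Gasnikov \cite{dttg} sought one method that is optimal in both. Their saddle point method makes $O(d/\e^2)$ calls and tolerates $\Delta\asymp\e^2/\sqrt d$, where $d=\sum_i d_i$ and the Lipschitz constant and the diameter equal one. Up to logarithms, this is optimal when $\e\ge d^{-1/2}$. At smaller $\e$, convex minimization tolerates the larger level $\e/d$.

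We show that both optimal bounds can be attained together at every accuracy, in every monotone game with a fixed number of players that satisfies Assumptions \ref{as:lip}--\ref{as:noise} below. The usual way to pass from saddle points to monotone games is to make the weak gap of the variational inequality,
\begin{equation}\label{eq:vi}
\GapVI(z)=\sup_{u\in\Z}\la G(u),z-u\ra,
\end{equation}
small. We prove that this is impossible at such noise levels. There are two monotone games in the plane whose losses differ by $O(\e^2)$ everywhere, while no point has $\GapVI\le\e$ in both. Our method therefore has to find an equilibrium without solving the variational inequality.

\paragraph{Related Work.}
The complexity $d/\e^2$ of two-point stochastic convex optimization is due to Duchi et al.\ \cite{duchi} and Shamir \cite{shamir}. Belloni et al.\ \cite{belloni} reached the noise level $\e/d$ for minimization by simulated annealing, with a larger polynomial number of calls. Risteski and Li \cite{rl} identified $\max\{\e^2/\sqrt d,\e/d\}$ as the threshold for polynomial minimization methods; see also \cite{pas}.

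Adapting a Gaussian search distribution to estimated curvature comes from bandit convex optimization. Our covariance update is that of Lattimore and Gy\"orgy \cite{lg}, who build on \cite{bel} and minimize a convex function with $\widetilde O(d^3/\e^2)$ noisy values. Bakhtiari et al.\ \cite{bakh} obtained the corresponding adversarial regret bound. In a zero-sum game the two players' regrets bound the duality gap. In a general game, regret bounds certify a coarse correlated equilibrium, which is a different guarantee from \eqref{eq:gap}.

For payoff-based learning in games, rates are known under smoothness and strong monotonicity \cite{bravo,dfr,ba}, and convergence is known under mere monotonicity \cite{tk}. We know of no earlier method for non-smooth monotone games that tolerates noise nearly linear in $\e$ with polynomially many calls, or that needs only $\mathrm{poly}(d)\,\widetilde O(\e^{-2})$ independently perturbed values.

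Our update of the strategies is dual averaging \cite{nesterov} with the regularizer of parameter-free online learning (see \cite{jc}) and a log-determinant potential \cite{hak}. Pulling the iterates ever more strongly towards their own past is related to recursive regularization \cite{az,cl}. Table \ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Guarantees for a fixed number of players, without independent errors and up to logarithms. The last row is attained by the method of \cite{dttg}; we prove that its noise level is the largest possible.}\label{tab}
\begin{tabular}{llll}
\toprule
Source & Problem & Oracle calls & Admissible noise\\
\midrule
\cite{belloni} & convex & $\mathrm{poly}(d,1/\e)$ & $\e/d$\\
\cite{rl} & convex & $\mathrm{poly}(d,1/\e)$ & $\max\{\e^2/\sqrt d,\ \e/d\}$\\
\cite{dttg} & saddle point & $d/\e^2$ & $\e^2/\sqrt d$\\
Theorem \ref{th:main} & monotone game, Nash gap & $d/\e^2$ & $\max\{\e^2/\sqrt d,\ \e/d\}$\\
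Theorem \ref{th:vi}, Remark \ref{rm:vi} & monotone game, weak gap & $d/\e^2$ & $\e^2/\sqrt d$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.}
Under Assumptions \ref{as:lip}--\ref{as:noise} we prove the following.
\begin{itemize}
\item For any number of players, expected Nash gap $\e$ is reached in $\widetilde O(\max_i d_i/\e^2)$ two-point calls under adversarial noise $\widetilde\Omega\big(\e/\sum_i\min\{d_i,\sqrt{d_i}/\e\}\big)$. Each player uses only its own losses. For fixed $n$, both bounds are optimal up to logarithms.
\item With additional independent errors of size $\sigma$, the same method needs at most $\widetilde O((d+\sigma^2d^3)/\e^2)$ calls.
\item For the weak gap in two-player games on balls of equal dimension, the largest admissible noise is $\e^2/\sqrt d$ for all small $\e$, up to a logarithm of the number of calls. Independent errors force $\Omega(\sigma^2/\e^4)$ calls.
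\end{itemize}

\paragraph{Paper Organization.}
Section \ref{sec:alg} gives the method and its analysis. Section \ref{sec:vi} treats the weak gap, and Section \ref{sec:opt} the optimality of the method. The appendices prove the auxiliary statements.

\section{Zeroth-order algorithm}\label{sec:alg}

\subsection{Notation and assumptions}

The norm $\|\cdot\|$ is Euclidean, $\|v\|_A^2=v^\top Av$, and $\clip_b$ is the projection of $\R$ onto $[-b,b]$. A vector in $\R^{d_i}$ is identified with the vector in $\R^d$ whose other blocks vanish. The letters $c,C$ denote positive absolute constants that may change from line to line.

Each $\Z_i$ has diameter at most $D$. With $M$ as in Assumption \ref{as:lip}, fix $0<\e\le MD$ and put
\[
d_{\max}=\max_i d_i,\qquad \rho_i=\min\Big\{d_i,\ \frac{MD\sqrt{d_i}}{\e}\Big\},\qquad \rho=\sum_{i=1}^n\rho_i .
\]
Thus $n\le\rho\le d$. Let $\Z_i^+$ be the closed neighbourhood of $\Z_i$ of radius
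\[
D\sqrt{d_i}/\rho_i=\max\{\e/M,\ D/\sqrt{d_i}\}.
\]
Let $\Z^+=\prod_i\Z_i^+$, and let $\Pi$ be the Euclidean projection onto $\Z^+$.

\begin{assumption}[Lipschitz losses]\label{as:lip}
Each $f_i(\cdot,\xi)$ is $M_i(\xi)$-Lipschitz on $\Z^+$, and $\E\exp(M_i(\xi)^2/M^2)\le\exp(1)$.
\end{assumption}

By Jensen's inequality, $f_i$ is then $M$-Lipschitz.

\begin{assumption}[Monotonicity]\label{as:mon}
On $\Z^+$, each $f_i$ is convex in $z_i$. On the interior of $\Z^+$ there is a Borel map $G=(G_1,\dots,G_n)$ with $G_i(z)\in\partial_{z_i}f_i(z)$ and $\la G(z)-G(z'),z-z'\ra\ge0$ for all $z,z'$.
\end{assumption}

Only one monotone selection is required, and the method does not need to know it. This covers convex-concave zero-sum games and games with a non-smooth convex potential.

\subsection{Black-box oracle}

In one \emph{call}, the players submit two profiles in $\Z^+$, and a fresh independent sample $\xi$ is drawn. For each of the two profiles $z$, player $i$ observes
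\[
f_i(z,\xi)+\zeta+\delta .
\]
The errors $\zeta$ and $\delta$ may be different in each of the $2n$ observations.

\begin{assumption}[Noise]\label{as:noise}
Given the past and the method's random choices so far, $\E\zeta=0$ and $\E\exp(\zeta^2/\sigma^2)\le\exp(1)$; if $\sigma=0$, then $\zeta=0$. The adversarial error satisfies $|\delta|\le\Delta$. It may depend on the past and on everything drawn in the current call, but not on future draws.
\end{assumption}

The bounded-noise oracle of \cite{dttg} has $\sigma=0$ and a fixed function $\delta(z)$. Noisy one-point feedback is the case with no $\xi$ and $\sigma>0$.

The method uses the following parameters, where $C_0$ is a sufficiently large absolute constant:
\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda=\frac{2d(MD+\sigma)}{\e},\qquad L=C_0\log\Lambda,\qquad
r=\frac{D}{\rho L^2},\qquad \tau=\frac{\e}{\rho L^3},\qquad \nu=\frac{\tau}{L^3},\\
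b=L(Mr+\sigma),\qquad \alpha=\frac{\nu^2}{L^2b^2d_{\max}},\qquad N=\Big\lceil\frac L\alpha\Big\rceil,\qquad
W_t=(1-\alpha)^{N-t},\qquad p_t=\alpha W_t .
\end{gathered}
\end{equation}
We have $\nu\le\tau\le Mr\le b$, $\alpha\le1/2$, $\alpha N\le2L$, $p_t=W_t-W_{t-1}$ and $W_0\le e^{-L}$.

The method is invariant under changes of units, so \emph{in Lemmas \ref{lm:gauss}--\ref{lm:da} and in the proof of Theorem \ref{th:main} we take $M=D=1$}. Call a number \emph{moderate} if it is at most $(\Lambda L)^C$. Call it \emph{negligible}, written $\negl$, if it is at most $(\Lambda L)^Ce^{-cL}$. Here $c$ and $C$ do not depend on $C_0$. The numbers $1/r$, $1/\tau$, $1/\nu$, $b$ and $N$ are moderate. Only finitely many such bounds occur below. We can therefore choose $C_0$ so that $L\ge1024$, every moderate number is at most $e^{L/2}$, and every negligible number is at most $\nu/L$.

\subsection{Randomized smoothing}

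For the analysis only, extend the losses to $\R^d$ by
\[
\tilde f_i(z)=\min_{u\in\Z_i^+}\big\{f_i(u,(\Pi z)_{-i})+\|z_i-u\|\big\}.
\]
This function is Lipschitz, equals $f_i$ on $\Z^+$, and is convex and $1$-Lipschitz in $z_i$. Also $|\tilde f_i(z)-f_i(\Pi z)|\le\|z_i-(\Pi z)_i\|$. Outside the interior of $\Z^+$, let $G_i(z)$ be the shortest element of $\partial_{z_i}\tilde f_i(z)$. Then $G_i\in\partial_{z_i}\tilde f_i$ and $\|G_i\|\le1$ everywhere.

Let $m\in\Z$ and $A=\mathrm{diag}(A_1,\dots,A_n)\succeq I/(2r^2)$. For $w\sim\mathcal N(0,I_d)$ define
\begin{equation}\label{eq:gH}
Z=m+A^{-1/2}w,\qquad g_i=\E G_i(Z),\qquad H_i=\nabla^2_{m_i}\E\tilde f_i(Z).
\end{equation}

\begin{lemma}\label{lm:gauss}
For $0\ne v\in\R^{d_i}$ put $\eta=\la w_i,A_i^{1/2}v\ra/\|v\|_{A_i}$, which is standard normal. Then
\begin{gather*}
\la g_i,v\ra=\|v\|_{A_i}\E[\tilde f_i(Z)\eta],\qquad
v^\top H_iv=\|v\|_{A_i}\E[\la G_i(Z),v\ra\eta]=\|v\|_{A_i}^2\E[\tilde f_i(Z)(\eta^2-1)],\\
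0\le v^\top H_iv\le\|v\|\,\|v\|_{A_i},\qquad
\tr(A_i^{-1}H_i)=\E\la G_i(Z),Z_i-m_i\ra\le r\sqrt{2d_i}.
\end{gather*}
Moreover, the probability that $Z$ is outside the interior of $\Z^+$ is negligible.
\end{lemma}

\begin{proof}
We have $g_i=\nabla_{m_i}\E\tilde f_i(Z)$, and the identities follow by differentiating the Gaussian density. Convexity in $z_i$ gives $H_i\succeq0$. The upper bounds follow from $\|G_i\|\le1$ and the Cauchy--Schwarz inequality. For nonzero $Q\succeq0$, Jensen's inequality gives $\E\exp(w^\top Qw/(4\tr Q))\le\sqrt2$, so
\begin{equation}\label{eq:chi}
\Prob(w^\top Qw>L\tr Q)\le2e^{-L/4}.
\end{equation}
If $\|w_i\|^2\le Ld_i$, then $\|Z_i-m_i\|\le r\sqrt{2Ld_i}<\sqrt{d_i}/\rho_i$. A union bound over the players finishes the proof.
\end{proof}

The following example shows why an equilibrium can be easier to find than a solution of the variational inequality.

\begin{example}
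Let $f_1=f_2=|x-y|+(x+y)/2$ on $[-1,1]^2$. The weak gap vanishes only at $(-1,-1)$, but every point of the diagonal is a Nash equilibrium. A player who moves alone has to climb out of the valley, and this costs more than the slope along the valley can repay.
\end{example}

The next lemma measures this effect in every monotone game. It compares $Z$ with a random endpoint of a unilateral deviation, chosen in correlation with $Z$. It is the only place in the proof of Theorem \ref{th:main} where monotonicity is used.

\begin{lemma}\label{lm:key}
Let $z\in\Z$ and $v\in\R^{d_i}$ satisfy $z+v\in\Z$, and put $\bar G=(G(z)+G(z+v))/2$. Then
\[
-\tfrac12\la G_i(z+v),v\ra\le\la\bar G,z-m\ra+\la g,m-z-\tfrac v2\ra+\sum_{j=1}^n\tr(A_j^{-1}H_j)-\frac{v^\top H_iv}{2L\|v\|_{A_i}}+\negl .
\]
The quotient is read as zero if $v=0$. The negligible term is uniform in $z,v,m,A$.
\end{lemma}

\begin{proof}
Let $v\ne0$, take $\eta$ from Lemma \ref{lm:gauss}, and set $U=z+\mathbf 1\{\eta>0\}v\in\Z$. The product $\la G(U)-G(Z),U-Z\ra$ is nonnegative when $Z$ is in the interior of $\Z^+$, and it has a moderate second moment. Hence
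\begin{equation}\label{eq:mono}
\E\la G(U),U-Z\ra\ge\E\la G(Z),U-Z\ra-\negl .
\end{equation}
We can write $Z=m+\eta v/\|v\|_{A_i}+Z^\perp$, where $Z^\perp$ is centred and independent of $\eta$. The left side of \eqref{eq:mono} therefore equals
\[
\la\bar G,z-m\ra+\tfrac12\la G_i(z+v),v\ra-\frac{\E\max\{\eta,0\}}{\|v\|_{A_i}}\la G_i(z+v)-G_i(z),v\ra .
\]
The last inner product is nonnegative, so dropping its term gives an upper bound.

For the right side, let $q(s)=\E\la G_i(m+sv/\|v\|_{A_i}+Z^\perp),v\ra$. This function is nondecreasing by convexity in $z_i$, and $|q|\le1$. Since $\mathbf 1\{\eta>0\}=(1+\operatorname{sign}\eta)/2$ almost surely,
\[
\E\la G(Z),U-Z\ra=\la g,z+\tfrac v2-m\ra+\tfrac12\E|q(\eta)-q(0)|-\sum_j\tr(A_j^{-1}H_j).
\]
Finally, splitting at $|\eta|=L$ gives
\[
\frac{v^\top H_iv}{\|v\|_{A_i}}=\E[\eta q(\eta)]=\E\big[|\eta|\,|q(\eta)-q(0)|\big]\le L\,\E|q(\eta)-q(0)|+2e^{-L^2/2}.
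\]
Substituting these three displays into \eqref{eq:mono} proves the claim. For $v=0$, use \eqref{eq:mono} with $U=z$.
\end{proof}

\subsection{Algorithm and its convergence rate}

All players run Algorithm \ref{alg} simultaneously. From now on we omit the player index when one player is considered, and $t,l$ are time indices. The regularizer is
\[
R_t(x)=\kappa_t\|x\|_{B_t}+\nu\,\omega(\|x\|_{B_t}),\qquad \omega(s)=(1+s)\log(1+s)-s .
\]
The matrix $A_t$ accumulates the curvature that the player has seen in its own loss. The regularizer is centred at the running average $c_t$, which becomes the output. Its slope is larger than the bias caused by the noise, and smaller than the slope supplied by the curvature term of Lemma \ref{lm:key}. So the player may ignore a slope too small to measure, but cannot profit from it by deviating.

\begin{algorithm}[ht]
\caption{Zeroth-order dual averaging with a moving centre (player $i$)}\label{alg}
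\begin{algorithmic}[1]
\REQUIRE parameters \eqref{eq:par}; $c_0\in\Z_i$, $h_0=0$, $A_1=B_0=r^{-2}I_{d_i}$, $\kappa_0=2\nu$
\FOR{$t=1,\dots,N$}
\STATE $B_t=B_{t-1}+\alpha A_t$,\quad $\lambda_t=\alpha\tr(B_t^{-1}A_t)/d_i$,\quad $\kappa_t=\kappa_{t-1}+\nu(5\alpha+\lambda_t)$
\STATE $m_t=\arg\min_{u\in\Z_i}\{\la h_{t-1},u\ra+W_tR_t(u-c_{t-1})\}$
\STATE Draw independent $w_t,w_t'\sim\mathcal N(0,I_{d_i})$
\STATE Submit the projections of $m_t+A_t^{-1/2}w_t$ and $m_t+A_t^{-1/2}w_t'$ onto $\Z_i^+$
\STATE $Y_t=\clip_b(\text{first observed loss}-\text{second observed loss})$
\STATE $\hat g_t=Y_tA_t^{1/2}w_t$,\quad $\hat H_t=Y_tA_t^{1/2}(w_tw_t^\top-I)A_t^{1/2}$
\STATE $h_t=h_{t-1}+p_t\hat g_t$,\quad $c_t=(1-\alpha)c_{t-1}+\alpha m_t$
\STATE $A_{t+1}=A_t+p_t\hat H_t/\tau$, with eigenvalues truncated to $[1/(2r^2),\,9M^2/\tau^2]$
\ENDFOR
\ENSURE $\hat z_i=c_N=W_0c_0+\sum_{t=1}^Np_tm_t$
\end{algorithmic}
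\end{algorithm}

\begin{theorem}\label{th:main}
Let $0<\e\le MD$, and let Assumptions \ref{as:lip}--\ref{as:noise} hold with
\[
\Delta\le\frac{\e}{L^7\rho},\qquad\text{where }\ \rho=\sum_{i=1}^n\min\Big\{d_i,\frac{MD\sqrt{d_i}}{\e}\Big\},\quad L=C_0\log\frac{2d(MD+\sigma)}{\e}.
\]
Then the output of Algorithm \ref{alg} satisfies $\E\Gap(\hat z)\le\e$, and the number of calls is
\[
N\le2L^{17}\,\frac{d_{\max}(MD+\rho\sigma)^2}{\e^2}.
\]
\end{theorem}

\begin{example}[fixed number of players]
If $n=O(1)$ and $\sigma=0$, then $N=\widetilde O(dM^2D^2/\e^2)$, and the admissible noise is
\[
\widetilde\Omega\Big(\max\Big\{\frac{\e^2}{MD\sqrt d},\ \frac\e d\Big\}\Big).
\]
In particular, this holds for the duality gap of a convex-concave saddle point problem.
\end{example}

\begin{example}[many players]
If every $d_i=1$ and $\sigma=0$, then $N=\widetilde O(M^2D^2/\e^2)$ depends on $n$ only through logarithms. The admissible noise is $\widetilde\Omega(\e/n)$.
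\end{example}

\begin{remark}[restrictions]
In three respects Theorem \ref{th:main} asks more than the bound in expectation of \cite{dttg}. It needs light tails instead of a second moment. Its geometry is Euclidean. For small $\e$, its queries may be at distance up to $D/\sqrt{d_i}$ from $\Z_i$, instead of $\e/M$. We have not optimized the powers of $L$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
The bound on $N$ follows from \eqref{eq:par}, and the hypothesis on the noise reads $\Delta\le\nu/L$. Let $\E_t$ denote expectation given the first $t-1$ calls. For each player, let $g_t,H_t$ be its quantities \eqref{eq:gH} for the joint Gaussian used in call $t$. They are determined by the first $t-1$ calls. Lemmas \ref{lm:conc}--\ref{lm:da} below are proved in Appendix \ref{app:aux}.

\medskip\noindent\textbf{Step 1.} We first control the estimation errors.

\begin{lemma}\label{lm:conc}
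Always, $|\la\E_t\hat g_t-g_t,v\ra|\le\nu\|v\|_{A_t}$ for all $v$. There is an event $\mathcal E$, whose complement has negligible probability, on which the following hold for all players, all $t\le N$ and all $v$:
\begin{align}
\alpha^2\|\hat g_t\|_{B_t^{-1}}^2&\le\nu^2\lambda_t/16,\label{eq:Ea}\\
\Big|\sum_{l\le t}p_l\la\hat g_l-g_l,v\ra\Big|&\le\nu W_t\|v\|_{B_t},\label{eq:Eb}\\
\Big|\sum_{l\le t}p_l\,v^\top(\hat H_l-H_l)v\Big|&\le\nu\max_{l\le t}\|v\|_{A_l}^2.\label{eq:Ec}
\end{align}
\end{lemma}

On this event, $A_t$ follows the true accumulated curvature.

\begin{lemma}\label{lm:curv}
For player $i$, put $\bar A=r^{-2}I+\tau^{-1}\sum_{t\le N}p_tH_t$. On $\mathcal E$, for all $v$,
\[
B_N\preceq4L\bar A,\qquad
\sum_tp_t\tr(A_t^{-1}H_t)\le\frac{4\e\rho_i}{\rho L^2},\qquad
\sum_tp_t\frac{v^\top H_tv}{\|v\|_{A_t}}\ge\tau\Big(\|v\|_{\bar A}-\frac{\|v\|}r\Big).
\]
\end{lemma}

\noindent\textbf{Step 2.} Next we bound each player's linearized regret in terms of the distance from the comparator to the \emph{output}. Put $x_t=m_t-c_{t-1}$.

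\begin{lemma}\label{lm:da}
If \eqref{eq:Ea} holds for all $t$, then for all $u\in\Z_i$,
\[
\sum_tp_t\la\hat g_t,m_t-u\ra\le\nu L+15\nu L\|u-c_N\|_{B_N}-\nu\sum_tp_t\big(\|x_t\|_{A_t}+\|x_t\|_{B_t}\big).
\]
\end{lemma}

The negative sum pays for the noise. Let $s_t=\sum_{l\le t}p_l(g_l-\hat g_l)$. Since $c_t=c_{t-1}+\alpha x_t$, we have
\[
m_t-u=(1-\alpha)x_t-\alpha\sum_{l>t}x_l+(c_N-u).
\]
Consequently,
\[
\sum_tp_t\la g_t-\hat g_t,m_t-u\ra=(1-\alpha)\sum_tp_t\la g_t-\hat g_t,x_t\ra-\alpha\sum_t\la s_{t-1},x_t\ra+\la s_N,c_N-u\ra .
\]
By the bias bound in Lemma \ref{lm:conc}, the first term is at most $\nu\sum_tp_t\|x_t\|_{A_t}+X_i$, where
\[
X_i=(1-\alpha)\sum_tp_t\la\E_t\hat g_t-\hat g_t,x_t\ra .
\]
By \eqref{eq:Eb}, the second term is at most $\nu\sum_tp_t\|x_t\|_{B_t}$, and the third is at most $\nu\|u-c_N\|_{B_N}$. Adding Lemma \ref{lm:da}, we obtain on $\mathcal E$
\begin{equation}\label{eq:reg}
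\sum_tp_t\la g_t,m_t-u\ra\le\nu L+16\nu L\|u-\hat z_i\|_{B_N}+X_i\qquad\text{for all }u\in\Z_i .
\end{equation}
Put $X=\sum_iX_i$. Each $x_t$ is determined before call $t$, so $\E X=0$. Also $\E X^2$ is moderate, because $|Y_t|\le b$ and $\|x_t\|_{A_t}\le3/\tau$.

\medskip\noindent\textbf{Step 3.} Work on $\mathcal E$. Fix a player $i$ and a vector $v$ with $\hat z_i+v\in\Z_i$. Lemma \ref{lm:key} is a deterministic inequality, so we may apply it with $z=\hat z$ to the Gaussian of each call. Multiply by $p_t$ and sum over $t$.

For every player $j$ we have $\sum_tp_t(\hat z_j-m_t)=W_0(c_0-\hat z_j)$. The terms containing $\bar G$ therefore add up to at most $nW_0$, which is negligible. Use \eqref{eq:reg} with $u=\hat z_i+v/2$ for player $i$ and with $u=\hat z_j$ for every other player $j$. Together with Lemma \ref{lm:curv}, this gives
\[
-\tfrac12\la G_i(\hat z+v),v\ra\le\negl+n\nu L+X+8\nu L\|v\|_{B_N}+\frac{4\e}{L^2}-\frac{\tau}{2L}\|v\|_{\bar A}+\frac{\tau}{2Lr}.
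\]
The curvature term absorbs the regret term, since
\[
8\nu L\|v\|_{B_N}\le16\tau L^{-3/2}\|v\|_{\bar A}\le\frac{\tau}{2L}\|v\|_{\bar A}.
\]
Further, $n\nu L\le\e/L^5$ and $\tau/(2Lr)=\e/(2L^2)$. Hence on $\mathcal E$, for every player and every feasible deviation,
\begin{equation}\label{eq:uni}
-\la G_i(\hat z+v),v\ra\le10\e/L^2+2X .
\end{equation}

\noindent\textbf{Step 4.} Integrate along the deviation. Use $|\la G_i,v\ra|\le1$ for $s<e^{-L}$, and \eqref{eq:uni} with $sv$ in place of $v$ for $s\ge e^{-L}$. On $\mathcal E$ we get
\[
f_i(\hat z)-f_i(\hat z+v)=-\int_0^1\la G_i(\hat z+sv),v\ra\,ds\le e^{-L}+10\e/L+2LX .
\]
The right side does not depend on $i$ or $v$, so it bounds $\Gap(\hat z)$. Outside $\mathcal E$ we have $\Gap(\hat z)\le1$. Finally,
\[
|\E[X\mathbf 1_{\mathcal E}]|=|\E[X\mathbf 1_{\mathcal E^c}]|\le\big(\E X^2\cdot\Prob(\mathcal E^c)\big)^{1/2}
\]
is negligible. Thus $\E\Gap(\hat z)\le10\e/L+\negl\le\e$.
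\end{proof}

\section{Upper bound on the noise for the weak gap}\label{sec:vi}

In a zero-sum game, $\GapVI$ is at most the duality gap, so Theorem \ref{th:main} controls it as well. We now show that no method can do the same for all monotone games. In this section and the next, methods may be randomized and may pool the observations of all players. Their output lies in $\Z$.

\begin{theorem}\label{th:vi}
There are absolute constants $c,C>0$ with the following property. Let $n=2$, let $\Z_1=\Z_2\subset\R^k$ be a ball of diameter $D$, and let $0<\e\le cMD$. Suppose a method with $N\ge1$ calls guarantees $\E\GapVI(\hat z)\le\e$ under Assumptions \ref{as:lip}--\ref{as:noise}. Then
\[
\Delta\le C\,\frac{\e^2}{MD}\min\Big\{1,\sqrt{\frac{\log(24N)}{k}}\Big\}
\qquad\text{and}\qquad
N\ge c\,\frac{\sigma^2M^2D^2}{\e^4}.
\]
This holds even if the losses are deterministic and infinitely differentiable, and the adversarial errors are fixed functions of $z$.
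\end{theorem}

We use the hidden direction argument of \cite{rl,pas}. Let $\mathbf e$ be uniform on the unit sphere of $\R^k$, and put
\begin{equation}\label{eq:theta}
\theta=\min\big\{1,\sqrt{2\log(24N)/k}\big\}.
\end{equation}
Call a vector $x$ \emph{uninformative} if $|\la\mathbf e,x\ra|\le\theta\|x\|$. A fixed vector fails this condition with probability at most $2\exp(-k\theta^2/2)$, and never fails it if $\theta=1$. Hence any $2N+1$ vectors chosen independently of $\mathbf e$ are all uninformative with probability at least $3/4$.

\begin{proof}[Proof of Theorem \ref{th:vi}]
By scaling, take unit balls centred at the origin and $M=3$.

\medskip\noindent\textbf{Step 1} (the games). Fix a smooth radial function $\chi:\R^k\to[0,1]$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Use the same radial profile for every $k$. For $a\in(0,1]$, write a profile $(x,y)$ in the coordinates
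\[
u=x+y,\qquad v=(x-y)/a .
\]
Let $q(u)=\sqrt{1+\|u\|^2}$ and $\psi(u,v)=\la\mathbf e,v\ra\chi(u)\chi(v)$. The gradient of $\psi$ and the operator norm of its Hessian are bounded independently of $k$. Choose an absolute constant $\gamma\in(0,1]$ such that $\gamma\|\nabla\psi\|\le1/2$ and $\gamma\|\nabla^2\psi\|\le1/4$. Define
\[
P=a\,q(u)+a\,q(v),\qquad f_1=P+\gamma a^2\psi,\qquad f_2=P-\gamma a^2\psi .
\]
Both losses are $3$-Lipschitz in $(x,y)$.

Let $\dot z$ be a displacement of the profile, with coordinates $(\dot u,\dot v)$. The chain rule gives $\la G,\dot z\ra=a\la F,(\dot u,\dot v)\ra$, where
\[
F(u,v)=\big(\nabla q(u)+\gamma\nabla_v\psi,\ \ \nabla q(v)+\gamma a^2\nabla_u\psi\big).
\]
The terms containing $\psi$ have a Jacobian of norm at most $1/4$, which vanishes unless $\|u\|,\|v\|\le1$. In that region $\nabla^2q\succeq2^{-3/2}I$, and $q$ is convex everywhere. Thus $F$ is monotone, and so is $G$. In particular, each loss is convex in its player's variable.

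\medskip\noindent\textbf{Step 2} (the weak gap depends on $\mathbf e$). Let $z'$ be the feasible profile with $u'=-\gamma\mathbf e/2$ and $v'=0$. There $F=(\beta\mathbf e,0)$ with $\beta\ge\gamma/2$. If the output has first coordinate $\hat u$, then
\begin{equation}\label{eq:sign}
\la\mathbf e,\hat u\ra\ge0\quad\Longrightarrow\quad
\GapVI(\hat z)\ge\la G(z'),\hat z-z'\ra=a\beta\big(\la\mathbf e,\hat u\ra+\gamma/2\big)\ge a\gamma^2/4 .
\end{equation}
Take $a=32\e/\gamma^2$, which is at most one if $c$ is small. Since $\GapVI\ge0$, the guarantee of the method forces $\Prob(\la\mathbf e,\hat u\ra\ge0)\le1/8$ on every instance.

\medskip\noindent\textbf{Step 3} (adversarial noise). Suppose $\Delta\ge\gamma a^2\theta$. Take $\zeta=0$, and let the errors of the two players be $\mp\clip_\Delta(\gamma a^2\psi)$. At a query with uninformative $v$ we have $|\psi|\le\theta$, so both players observe exactly $P$.

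Run the method against the oracle that always returns $P$. This run is independent of $\mathbf e$. With probability at least $3/4$ all its queries have uninformative $v$, and it then coincides with the true run that uses the same random choices. With probability at least $1/2$ its output satisfies $\la\mathbf e,\hat u\ra\ge0$. So the true output satisfies this inequality with probability at least $1/4$, which contradicts Step 2.

\medskip\noindent\textbf{Step 4} (independent errors). Take $\delta=0$ and independent errors $\zeta\sim\mathcal N(0,\sigma^2/4)$. Compare the games with directions $\mathbf e$ and $-\mathbf e$. Their losses differ by at most $2\gamma a^2$, and a call returns four numbers. The Kullback--Leibler divergence between the two transcripts is therefore at most $32N\gamma^2a^4/\sigma^2$. If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. The event in \eqref{eq:sign} then has probability at least $1/4$ in one of the two games, which again contradicts Step 2.
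\end{proof}

\begin{remark}[tightness]\label{rm:vi}
The noise level and the exponent $4$ in Theorem \ref{th:vi} are attained by the method of \cite{dttg}, applied to the two losses. Smooth over the Euclidean ball of radius $\varrho=\e/(4M)$, and let $G^\varrho$ be the smoothed operator. Monotonicity gives
\[
\la G(u),m-u\ra\le\la G^\varrho(m),m-u\ra+\e/2\qquad(m,u\in\Z).
\]
Take block $i$ of the spherical two-point estimator for $f_i$. By \cite[Lemmas 2--5]{dttg}, with the variance of $\zeta$ added, this estimates $G^\varrho_i$ with bias at most $\sqrt d\,\Delta/\varrho$ and second moment $V^2=O(dM^2+d^2(\Delta^2+\sigma^2)/\varrho^2)$. The standard analysis of averaged projected stochastic gradient steps \cite{njls} then gives
\[
\E\GapVI\le\e/2+O\big(DV/\sqrt N+D\sqrt d\,\Delta/\varrho\big).
\]
So $\Delta\le c\e^2/(MD\sqrt d)$ and $N=O(dM^2D^2/\e^2+d^2\sigma^2M^2D^2/\e^4)$ suffice.
\end{remark}

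\section{Optimality for a fixed number of players}\label{sec:opt}

If only player $i$ has a nonzero loss, and it depends only on $z_i$, then the Nash gap is the error in a convex minimization problem. The known limits for minimization therefore apply. The first bound below is due to \cite{duchi}. The second is due to \cite{rl}, with the construction of \cite{pas}. Appendix \ref{app:low} checks them in our oracle model.

\begin{theorem}\label{th:low}
There are absolute constants $c,C>0$ with the following property. Let $\Z_i$ be a ball of diameter $D$, and let $0<\e\le cMD$. If a method with $N\ge1$ calls guarantees $\E\Gap(\hat z)\le\e$ under Assumptions \ref{as:lip}--\ref{as:noise}, then
\[
N\ge c\,\frac{d_iM^2D^2}{\e^2}\qquad\text{and}\qquad\Delta\le C\,\frac{\e\log(24N)}{\rho_i}.
\]
\end{theorem}

Apply this to a player of the largest dimension. For $\sigma=0$, the number of calls in Theorem \ref{th:main} is optimal up to logarithms for every $n$. Since $\rho\le n\max_i\rho_i$, its noise level is optimal among methods with polynomially many calls, up to logarithms and a factor of at most $n$.

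\section*{Conclusion}

Under Assumptions \ref{as:lip}--\ref{as:noise} with $\sigma=0$ and a fixed number of players, finding an approximate Nash equilibrium has the same worst-case oracle complexity and noise threshold as convex minimization, up to logarithms. One method attains both at every accuracy. The weak gap behaves differently: its threshold stays quadratic in $\e$.

Three questions remain open. We do not know whether the admissible noise must decrease with the number of players. We do not know whether the level $\e/d$ can be reached with queries confined to $\Z$. We also make no claim that the dimension factor in front of $\sigma^2/\e^2$ is optimal.

{\small
\begin{thebibliography}{99}
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{ba} W. Ba, T. Lin, J. Zhang, Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856.
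\bibitem{bakh} A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{belloni} A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}, 2015.
\bibitem{bravo} M. Bravo, D. Leslie, P. Mertikopoulos. Bandit learning in concave $N$-person games. \emph{NeurIPS}, 2018.
\bibitem{bel} S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. \emph{STOC}, 2017.
\bibitem{cl} L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 2024.
\bibitem{dfr} D. Drusvyatskiy, M. Fazel, L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. \emph{CDC}, 2022.
\bibitem{duchi} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inform. Theory}, 2015.
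\bibitem{dttg} D. Dvinskikh, V. Tominin, Y. Tominin, A. Gasnikov. Gradient-free optimization for non-smooth saddle point problems under adversarial noise. arXiv:2202.06114, 2022.
\bibitem{hak} E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 2007.
\bibitem{jc} A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. \emph{COLT}, 2022.
\bibitem{lg} T. Lattimore, A. Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023.
\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 2009.
\bibitem{nesterov} Yu. Nesterov. Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 2009.
\bibitem{pas} D. Pasechnyuk-Vilensky, I. Pavlov, M. Tak\'a\v c, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
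\bibitem{rl} A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. \emph{NeurIPS}, 2016.
\bibitem{rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 1965.
\bibitem{shamir} O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 2017.
\bibitem{tk} T. Tatarenko, M. Kamgarpour. Learning Nash equilibria in monotone games. \emph{CDC}, 2019.
\bibitem{ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}}

\appendix

\section{Proofs of auxiliary lemmas}\label{app:aux}

We fix a player $i$ and keep the normalization $M=D=1$. By construction, $I/(2r^2)\preceq A_t\preceq9I/\tau^2$ on every run.

\begin{proof}[Proof of Lemma \ref{lm:conc}]
\emph{Bias.} Condition on the first $t-1$ calls, and let $Z,Z'$ be the two Gaussian profiles of call $t$. Without adversarial errors and clipping, the observed difference would be
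\[
Y^0=f_i(\Pi Z,\xi)-f_i(\Pi Z',\xi)+\zeta-\zeta' .
\]
Given $\xi$, the difference of the first two terms is a centred $2rM_i(\xi)$-Lipschitz function of a standard Gaussian vector. If $M_i(\xi)\le\sqrt L$, Gaussian concentration shows that its absolute value exceeds $Lr$ with probability at most $2e^{-L/8}$. Also $\Prob(M_i(\xi)>\sqrt L)\le e^{1-L}$ and $\Prob(|\zeta|>L\sigma/2)\le e^{1-L^2/4}$. So $\Prob(|Y^0|>b)$ is negligible.

The fourth moment of $Y^0$ is moderate. Hence $Y^0-\clip_bY^0$ has negligible $L^2$ norm. By Lemma \ref{lm:gauss}, so does $\tilde f_i(Z)-f_i(\Pi Z)$. Clipping is $1$-Lipschitz, so $|Y_t-\clip_bY^0|\le2\Delta$.

Fix $v\ne0$, take $\eta$ from Lemma \ref{lm:gauss}, and let $\phi$ be either $\eta$ or $\eta^2-1$. Then $\phi$ is centred, is independent of $Z'$, and has $\E\phi^2\le2$. Thus $\E_t[Y^0\phi]=\E_t[f_i(\Pi Z)\phi]$, and
\[
\big|\E_t[Y_t\phi]-\E_t[\tilde f_i(Z)\phi]\big|\le\sqrt2\,(2\Delta+\negl)\le5\nu/L .
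\]
Now $\la\hat g_t,v\ra=\|v\|_{A_t}Y_t\eta$ and $v^\top\hat H_tv=\|v\|_{A_t}^2Y_t(\eta^2-1)$. Lemma \ref{lm:gauss} gives
\begin{equation}\label{eq:bias}
|\la\E_t\hat g_t-g_t,v\ra|\le\frac{5\nu}L\|v\|_{A_t},\qquad
|v^\top(\E_t\hat H_t-H_t)v|\le\frac{5\nu}L\|v\|_{A_t}^2 .
\end{equation}
This proves the first claim. By the Cauchy--Schwarz inequality, $\sum_{l\le t}p_l\|v\|_{A_l}\le W_t\|v\|_{B_t}$. Hence the biases contribute at most half of the right sides of \eqref{eq:Eb} and \eqref{eq:Ec}.

\emph{Fluctuations in one direction.} There is a moderate number $K$ such that all the norms $\|\cdot\|_{A_l}$ and $\|\cdot\|_{B_l}$ lie between $\|\cdot\|$ and $K\|\cdot\|$. Fix $t$, a unit vector $v$, and a power of two $U\in[1,2K]$.

Since $|Y_l|\le b$, the variable $Y_l\eta$ is conditionally sub-Gaussian and $Y_l(\eta^2-1)$ is conditionally sub-exponential, both with norm at most $Cb$. The Hoeffding and Bernstein inequalities \cite[Chapter 2]{ver} apply to their centred sums with predictable weights, by iterating the conditional bounds on moment generating functions. The weights satisfy
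\[
\sum_{l\le t}\mathbf 1\{\|v\|_{B_l}\le U\}\,p_l^2\|v\|_{A_l}^2\le\alpha W_t^2U^2,\qquad\sum_lp_l^2\le\alpha,\qquad p_l\le\alpha .
\]
Therefore, with probability at least $1-4e^{-d_iL}$,
\begin{align*}
\Big|\sum_{l\le t}\mathbf 1\{\|v\|_{B_l}\le U\}\,p_l\la\hat g_l-\E_l\hat g_l,v\ra\Big|&\le CbW_tU\sqrt{\alpha d_iL},\\
\Big|\sum_{l\le t}\mathbf 1\{\|v\|_{A_l}\le U\}\,p_l\,v^\top(\hat H_l-\E_l\hat H_l)v\Big|&\le CbU^2\big(\sqrt{\alpha d_iL}+\alpha d_iL\big).
\end{align*}
Here $\alpha d_iL\le1$ and $b\sqrt{\alpha d_iL}\le\nu/\sqrt L$.

\emph{All directions.} Take a $1/(4K^2)$-net of the unit sphere with at most $(12K^2)^{d_i}\le e^{d_iL/2}$ points. A union bound over the net, the players, $t$ and $U$ leaves a negligible failure probability. In each display choose the smallest $U$ for which all the indicators equal one. On the net, the two martingale sums are then at most $\beta W_t\|v\|_{B_t}$ and $\beta\|v\|_*^2$, where $\beta=C\nu/\sqrt L$ and $\|v\|_*=\max_{l\le t}\|v\|_{A_l}$.

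Let $Q$ be the matrix martingale sum. The bound on the net gives $\|Q\|\le2\beta K^2$. Comparing an arbitrary unit vector $v$ with its nearest net point gives
\[
|v^\top Qv|\le\beta(\|v\|_*+1/4)^2+\beta\le3\beta\|v\|_*^2 .
\]
In the same way, the vector martingale sum has norm at most $2\beta W_tK$, and its inner product with any $v$ is at most $3\beta W_t\|v\|_{B_t}$ in absolute value. For large $C_0$ we have $3\beta\le\nu/2$, which proves \eqref{eq:Eb} and \eqref{eq:Ec}.

\emph{Size of the estimates.} By \eqref{eq:chi}, outside another event of negligible probability, every player has for all $t$
\[
\alpha^2\|\hat g_t\|_{B_t^{-1}}^2\le\alpha^2b^2L\tr(B_t^{-1}A_t)=\alpha b^2Ld_i\lambda_t\le\nu^2\lambda_t/L .
\]
This proves \eqref{eq:Ea}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:curv}]
Put $\bar A_t=r^{-2}I+\tau^{-1}\sum_{l<t}p_lH_l$. These matrices increase with $t$, and $\bar A_{N+1}=\bar A$. Lemma \ref{lm:gauss} gives $H_l\preceq3I/\tau$, so $r^{-2}I\preceq\bar A_t\preceq4\tau^{-2}I$.

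We show by induction that on $\mathcal E$ the eigenvalue truncation is never active and
\begin{equation}\label{eq:sand}
\tfrac12\bar A_t\preceq A_t\preceq\tfrac32\bar A_t .
\end{equation}
This is true for $t=1$. Suppose it is true up to $t$. Before truncation, $A_{t+1}$ differs from $\bar A_{t+1}$ by $\tau^{-1}\sum_{l\le t}p_l(\hat H_l-H_l)$. By \eqref{eq:Ec}, the quadratic form of this difference is at most
\[
\frac{3\nu}{2\tau}\|v\|_{\bar A_{t+1}}^2\le\frac12\|v\|_{\bar A_{t+1}}^2
\]
in absolute value. This gives \eqref{eq:sand} for $t+1$. The eigenvalues lie in $[1/(2r^2),6/\tau^2]$, so no truncation occurs.

The first claim follows: $B_N\preceq(1+\tfrac32\alpha N)\bar A\preceq4L\bar A$.

By Lemma \ref{lm:gauss}, $H_t\preceq\sqrt2\,rA_t\preceq3r\bar A_t$. Since $3\alpha r/\tau\le1$, we get $\bar A_{t+1}\preceq2\bar A_t$. For $0\preceq Q\preceq I$ we have $\tr Q\le2\log\det(I+Q)$. Hence
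\[
\sum_tp_t\tr(A_t^{-1}H_t)\le2\tau\sum_t\tr\big(\bar A_t^{-1}(\bar A_{t+1}-\bar A_t)\big)\le4\tau\log\det(r^2\bar A)\le4\tau d_iL=\frac{4\e d_i}{\rho L^2}.
\]
By Lemma \ref{lm:gauss}, the same sum is also at most $r\sqrt{2d_i}=\sqrt{2d_i}/(\rho L^2)$. The smaller of the two bounds gives the second claim.

For the third claim, use \eqref{eq:sand} and the inequality $(s'^2-s^2)/s\ge2(s'-s)$:
\[
p_t\frac{v^\top H_tv}{\|v\|_{A_t}}\ge\tau\,\frac{\|v\|_{\bar A_{t+1}}^2-\|v\|_{\bar A_t}^2}{2\|v\|_{\bar A_t}}\ge\tau\big(\|v\|_{\bar A_{t+1}}-\|v\|_{\bar A_t}\big).
\]
Summing over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:da}]
Write $\|\cdot\|_t=\|\cdot\|_{B_t}$, and define
\[
S_t(u)=\sum_{l\le t}p_l\la\hat g_l,m_l-u\ra,\qquad R_t^+(x)=R_t(x)+2\alpha\nu\|x\|_t .
\]
We have $\lambda_t\le1$. Concavity of $\log\det$ gives $\sum_t\lambda_t\le d_i^{-1}\log\det(B_0^{-1}B_N)\le L$.

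\emph{Adding one gradient.} The Hessian of $x\mapsto\omega(\|x\|_t)$ is at least $B_t/(1+\|x\|_t)$, because $\omega''(s)=1/(1+s)$ and $\omega'(s)/s\ge1/(1+s)$. The point $m_t$ maximizes $S_{t-1}(u)-W_tR_t(u-c_{t-1})$ over $\Z_i$. So for $u\in\Z_i$ and $s=\|u-m_t\|_t$,
\[
S_{t-1}(u)-W_tR_t(u-c_{t-1})\le S_{t-1}(m_t)-W_tR_t(x_t)-\frac{\nu W_ts^2}{2(1+\|x_t\|_t+s)} .
\]
By \eqref{eq:Ea}, $p_t\la\hat g_t,m_t-u\ra\le\nu W_t\beta s$, where $\beta=\sqrt{\lambda_t}/4\le1/4$. For every $y>0$ we have
\[
\beta s-\frac{s^2}{2(y+s)}\le\beta^2y .
\]
Indeed, the left side is nonpositive for $s\ge y$, and it is at most $\beta s-s^2/(4y)$ for $s\le y$. Taking $y=1+\|x_t\|_t$, we obtain
\begin{equation}\label{eq:step}
S_t(u)\le S_{t-1}(m_t)-W_tR_t(x_t)+W_tR_t(u-c_{t-1})+\frac{\nu W_t\lambda_t}{16}(1+\|x_t\|_t).
\end{equation}

\emph{Moving the centre.} For $\mu\ge1$,
\[
\frac{d}{d\mu}\,\frac{\omega(\mu s)}{\mu}=\frac{\mu s-\log(1+\mu s)}{\mu^2}\le\frac s\mu .
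\]
Integrating from $1$ to $1/(1-\alpha)$ gives $(1-\alpha)\,\omega(s/(1-\alpha))\le\omega(s)+2\alpha s$. Since $u-c_{t-1}=(u-c_t)+\alpha x_t$, convexity of $R_t$ gives
\begin{equation}\label{eq:shift}
R_t(u-c_{t-1})\le(1-\alpha)R_t\Big(\frac{u-c_t}{1-\alpha}\Big)+\alpha R_t(x_t)\le R_t^+(u-c_t)+\alpha R_t(x_t).
\end{equation}

\emph{Growth of the regularizer.} For $x\ne0$,
\[
\|x\|_t-\|x\|_{t-1}\ge\frac{\alpha\|x\|_{A_t}^2}{2\|x\|_t}\ge\alpha\|x\|_{A_t}-\frac\alpha2\|x\|_t .
\]
Since $\omega$ is increasing and $\kappa_{t-1}\ge2\nu$, it follows that for all $x$
\begin{align}
R_t(x)-R_{t-1}^+(x)&\ge\nu(3\alpha+\lambda_t)\|x\|_t+2\nu\big(\|x\|_t-\|x\|_{t-1}\big)\notag\\
&\ge\nu(2\alpha+\lambda_t)\|x\|_t+2\nu\alpha\|x\|_{A_t}.\label{eq:grow}
\end{align}

\emph{The potential.} Let $\Phi_t=\max_{u\in\Z_i}\{S_t(u)-W_tR_t^+(u-c_t)\}$, so that $\Phi_0=0$. Insert \eqref{eq:shift} into \eqref{eq:step}. Then use $(1-\alpha)W_t=W_{t-1}$ and $S_{t-1}(m_t)\le\Phi_{t-1}+W_{t-1}R_{t-1}^+(x_t)$. This gives
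\[
\Phi_t\le\Phi_{t-1}-W_{t-1}\big(R_t(x_t)-R_{t-1}^+(x_t)\big)+\frac{\nu W_t\lambda_t}{16}(1+\|x_t\|_t).
\]
By \eqref{eq:grow} and $W_{t-1}\ge W_t/2$,
\[
\Phi_t\le\Phi_{t-1}+\nu\lambda_t-\nu p_t\big(\|x_t\|_{A_t}+\|x_t\|_t\big).
\]
Sum over $t$, and recall that $W_N=1$ and $\sum_t\lambda_t\le L$. It remains to bound $R_N^+(u-c_N)$. We have $\kappa_N\le\nu(2+11L)$ and $\omega(s)\le s\log(1+s)$, and $\|u-c_N\|_N$ is moderate. Hence $R_N^+(u-c_N)\le15\nu L\|u-c_N\|_N$, as required.
\end{proof}

\section{Proof of Theorem \ref{th:low}}\label{app:low}

Write $k=d_i$ and $x=z_i$. Take $M=1$, and let $\Z_i$ be the unit ball centred at the origin. The other players have zero losses, and $\zeta=0$.

\medskip\noindent\textbf{Step 1} (number of calls). Take $\delta=0$. By adding unused calls, assume $N\ge k$. Let $s$ be uniform on $\{\pm1\}^k$, and set
\[
f_i(x,\xi)=\la\xi,x\ra,\qquad\xi\sim\mathcal N(as,\beta^2I),\qquad\beta=\frac1{4\sqrt k},\qquad a=\beta\sqrt{\frac k{8N}} .
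\]
Assumption \ref{as:lip} holds. A call reveals at most the projection of $\xi$ onto a subspace of dimension at most two.

Consider the Kullback--Leibler divergence between the transcripts for $s$ and for $s$ with coordinate $j$ flipped. By the chain rule, its sum over $j$ is at most $4Na^2/\beta^2=k/2$. By Pinsker's inequality, the total variation distance between these transcripts, averaged over $s$ and $j$, is at most $1/2$.

Let $\bar s$ be the posterior mean of $s$. Then $\sum_j\E|\bar s_j|\le k/2$, so $\E\|\bar s\|\le\sqrt{k/2}$. The expected gap is at least $a(\sqrt k-\sqrt{k/2})\ge c\sqrt{k/N}$. For the original number of calls it is thus at least $c\min\{1,\sqrt{k/N}\}$, which proves the first bound.

\medskip\noindent\textbf{Step 2} (noise). Let $a=3\e\le1/2$, and take $\theta$ from \eqref{eq:theta}. We show that the guarantee fails if $\Delta\ge12\max\{a^2\theta,a\theta^2\}$. This implies the second bound.

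If $\theta>1/2$, use the losses $\pm ax_1$. On $\Z_i^+$ they are at most $3a\le\Delta$ in absolute value, so the oracle may always return zero. The expected gap, averaged over the sign, is $a>\e$.

If $\theta\le1/2$, put $\mu=\min\{1,a/\theta\}$, so that $\mu\ge2a\theta$. Let $h$ be the support function of the set $\{p:\|p\|\le1,\ |\la\mathbf e,p\ra|\le\theta\}$. Define
\[
F(x)=\max\{\mu h(x)-2a,\ -a\la\mathbf e,x\ra\},\qquad F_0(x)=\max\{\mu\|x\|-2a,\ 0\}.
\]
The function $F$ is convex and $1$-Lipschitz, and $F(\mathbf e)=-a$.

At an uninformative point $x$ we have $h(x)=\|x\|$. If also $\|x\|\ge4a/\mu$, then $\mu\|x\|-2a\ge a\theta\|x\|$, so $F(x)=F_0(x)$. Otherwise $|F(x)-F_0(x)|\le4a^2\theta/\mu\le\Delta$. Hence the oracle $F+\clip_\Delta(F_0-F)$ returns $F_0$ at every uninformative point.

The run against $F_0$ is independent of $\mathbf e$. With probability at least $3/4$, its queries and its output $\hat x$ are all uninformative. It then coincides with the true run, and $F(\hat x)\ge-a\theta\ge-a/2$. The expected gap is therefore at least $3a/8>\e$. \qed

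\end{document}
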